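# CONVERGENCE RATES FOR NEWTON'S METHOD AT GENERIC MULTIPLE ROOTS OF CORANK ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method at a root of multiplicity $m\ge4$ of a smooth map between real Banach spaces. The derivative at the root is Fredholm of index zero with a one-dimensional null space, and the second derivative is generic. The rate of convergence then depends on the powers of $2$ modulo $m$. If $m=2^r$, the iterates converge from a large open set, and asymptotically the error is multiplied by $(m-1)/m$ once in every $r$ steps. For all other $m$ we prove convergence under an open sign condition on the second derivative. Under this condition, if $m$ is even and not a power of $2$, convergence is sublinear from every point of an open set. The error after $i$ steps lies between $\exp(-Ci/\log i)$ and $Ci^{-3/(m-3)}$, and both orders occur. For odd $m$ we obtain linear convergence when $-1$ is a power of $2$ modulo $m$, and otherwise an explicit threshold between linear and sublinear behavior.

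## 1. Introduction

Let $F$ be a smooth map between real Banach spaces, let $F(x^*)=0$, and consider the Newton iterates

$$x_{i+1}=x_i-F'(x_i)^{-1}F(x_i),\qquad e_i=\|x_i-x^*\|.\tag{1.1}$$

We assume throughout that $F'(x^*)$ is Fredholm of index zero with a one-dimensional null space $N$. The equation then reduces locally to a scalar one, and the order $m$ of the scalar zero is the multiplicity of $x^*$. Newton's method for a scalar equation with an $m$-fold zero satisfies

$$\lim_{i\to\infty}e_{i+1}/e_i=(m-1)/m.\tag{1.2}$$

The extension of (1.2) to systems began with Rall [11]. Double roots were treated by Reddien [12] and by Decker and Kelley [3]. Linear rates at roots of higher order were obtained by Reddien [13], Griewank [5], Decker and Kelley [4], and Decker, Keller and Kelley [2]; see also the survey [6]. These results are often summarized by saying that Newton's method converges linearly at a singular root [1], [2], [10].

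For $m\ge3$, however, the convergence theorems of [2] require a mixed second derivative, called $\ell$ below, to vanish. High multiplicity does not force this, and a generic root of multiplicity $m$ has $\ell\ne0$. The work closest to ours is that of Griewank and Osborne [7], who studied the simplest such singularities, corresponding to $m=3$. They found convergence with ratio near $2/3$, divergence, and chaotic behavior. Sublinear convergence is known for scalar functions that are not analytic at the root [8]. Other algorithms converge superlinearly at corank-one roots of any finite multiplicity [9], [10], but their analysis does not describe (1.1).

We consider (1.1) for every $m\ge4$, and call convergence *linear* if $\limsup e_i^{1/i}<1$. The root is assumed *nondegenerate*, which is an open and dense condition on $F''(x^*)$. Initial iterates are taken from an open set $\Omega$. This set contains a region $W(\rho,\theta,2)$ of [2] and, in finite dimensions, has density one at $x^*$. The first result is:

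(i) If $m=2^r$, the iterates converge from $\Omega$ and $e_{i+r}/e_i\to(m-1)/m$.

For the other multiplicities we assume that the root is *definite*, which is an open sign condition. We use a set $\Omega^+$, which is $\Omega$ for odd $m$ and one half of $\Omega$ for even $m$. Every sequence starting in $\Omega^+$ converges, with

$$e_i\le Ci^{-3/(m-3)}.\tag{1.3}$$

Moreover:

(ii) If $m$ is even and not a power of $2$, no sequence starting in $\Omega^+$ converges linearly. For large $i$ each satisfies

$$e_i\ge\exp(-Ci/\log i).\tag{1.4}$$

(iii) If $m$ is odd and $-1$ is a power of $2$ modulo $m$, every sequence starting in $\Omega$ converges linearly, with a computable rate.

(iv) For the remaining odd $m$ there are an explicit number $K>0$, depending on $F$, and a threshold $K_*$, depending only on $m$. If $K\le K_*$, convergence is linear from an open cusp at $x^*$. If $K>K_*$, then (1.4) holds throughout $\Omega$.

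The sequences starting in $\Omega^+$ enter an invariant region in which (1.3) is attained. So is (1.4), up to the value of $C$, in the cases where it holds. Thus sublinear convergence from an open set occurs at roots of finite multiplicity, and for an open set of problems of that multiplicity. The multiplicities for which we prove this, $6,7,10,12,14,15,\dots$, have density one in the integers.

In §2 we expand the Newton step and state the hypotheses. In §3 we show that the size of the range residual, measured as a power of the null space error, evolves by a tent map. This is the source of the arithmetic. Convergence is proved in §4. The linear and sublinear cases are treated in §§5 and 6, and sharpness in §7. Section 8 gives examples, including a polynomial minimization problem in two variables. The proofs use no results from the papers cited.

## 2. The Newton step near a singular point

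Let $m\ge4$ and let $F$ be of class $C^{m+1}$. The iterates do not change when $F$ is multiplied on the left by an invertible operator. We may therefore take $x^*=0$, write $x=(\xi,y)\in\mathbb R\times X$ with $\|x\|=|\xi|+\|y\|$ and $X\neq\{0\}$, and assume

$$F=(f,G),\qquad f'(0)=0,\qquad G'(0)(\xi,y)=y.\tag{2.1}$$

Here $f$ is scalar, $G$ takes values in $X$, and $N$ is spanned by $\phi=(1,0)$.

By the inverse function theorem, $\xi$ and $z=G(x)$ are local coordinates. Write $f(x)=g(\xi,z)$. The root has multiplicity $m$ when $g(\xi,0)$ vanishes to order exactly $m$. After scaling $f$,

$$g(\xi,0)=\xi^m+O(|\xi|^{m+1}).\tag{2.2}$$

For $v\in X$ and $h\in\mathbb R\times X$ put

$$\ell(v)=f''(0)(\phi,v),\qquad q(v)=\tfrac12f''(0)(v,v),\qquad Q(h)=\tfrac12G''(0)(h,h).\tag{2.3}$$

The Newton successor of $x$ is denoted by $x_+$, its coordinates by $\xi_+,z_+$, and $\delta=\xi_+-\xi$. The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$.

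**LEMMA 2.4.** *For small $x$, $F'(x)$ is invertible if and only if $g_\xi\ne0$, and then $\delta=(g_zz-g)/g_\xi$. Further,*

$$g_\xi=m\xi^{m-1}+\ell(z)+O(|\xi|^m+\|x\|\|z\|),\tag{2.5}$$

$$g_zz-g=-\xi^m+q(z)+O(|\xi|^{m+1}+\|x\|\|z\|^2).\tag{2.6}$$

*If $\delta$ is also small, then*

$$z_+=Q(\delta\phi-z)+O\big((\|x\|+|\delta|)(|\delta|+\|z\|)^2\big).\tag{2.7}$$

*Proof.* In the coordinates $(\xi,z)$ the map is $(g(\xi,z),z)$, which gives the first assertion. The Newton step $h$ satisfies $G'(x)h=-z$ and $g_\xi\delta-g_zz=-g$, which gives $\delta$.

The change of coordinates is tangent to the identity and $f'(0)=0$, so $g''(0)=f''(0)$. Expanding $g_\xi(\xi,z)$ about $(\xi,0)$ gives (2.5). Expanding $g(\xi,0)$ about $(\xi,z)$ gives (2.6). Finally, $h=\delta\phi-z+O(\|x\|(|\delta|+\|z\|))$ and $G(x+h)=Q(h)+O((\|x\|+\|h\|)\|h\|^2)$. These give (2.7). □

Where $\ell(v)\ne0$, define the map $R$, homogeneous of degree two, and from it the vectors $v_j$ and numbers $c_j$:

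$$R(v)=Q\Big(\frac{q(v)}{\ell(v)}\phi-v\Big),\qquad v_1=Q(\phi),\quad v_{j+1}=R(v_j),\quad c_j=\ell(v_j).\tag{2.8}$$

Let $J$ be the integer with $2^J<m\le2^{J+1}$.

**DEFINITION 2.9.** The root is *nondegenerate* if $c_1,\dots,c_{J+1}$ are successively defined and nonzero. It is *definite* if they are all positive.

Both conditions are open in $(\ell,q,Q)$. Every such triple occurs with every multiplicity $m$, as is shown by $G=y+Q(x)$, $f=\xi^m+\xi\ell(G)+q(G)$. If $\ell(w)=1$, $q=0$ and $Q(\xi,y)=(\xi^2+\ell(y)^2)w$, then all $c_j=1$. On any line through this triple the $c_j$ are nonzero rational functions, so nondegeneracy is also dense. For even $m$, replacing $\phi$ by $-\phi$ reverses the signs of all the $c_j$, so it suffices for definiteness that they have a common sign.

The derivative $g_\xi$ is the Schur complement $\tilde D(x)$ of [2]. In the notation of that paper, our roots have $d=1<\bar d$ and $\bar b=\bar c=1$. They satisfy the invertibility result [2, Lemma 3.11], but none of the convergence theorems there.

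## 3. Regions for the iterates and the tent map

From now on the root is nondegenerate. For $1\le j\le J$ put $\alpha_j=1/(j+4)$ and $\gamma_j=3^{j-J}/8$, and let $\alpha=\alpha_J$. Among the points with $\xi\neq0$ define the open sets

$$\begin{aligned}V_0&=\{x:\|z\|<|\xi|^{m-1/2}\},\\ V_j&=\{x: z=\tau(v_j+w)\text{ for some }0<\tau<|\xi|^{2^j-\gamma_j},\ \|w\|<|\xi|^{\alpha_j}\}.\end{aligned}\tag{3.1}$$

Let $V(\rho)$ be the part of $V_0\cup\dots\cup V_J$ where $|\xi|<\rho$. The radius $\rho$ is always sufficiently small. In $V(\rho)$ we have $\|z\|=O(|\xi|^{15/8})$, and hence $x=\xi(\phi+o(1))$. Rates of convergence may therefore be read off from $\xi$, in any equivalent norm. Put

$$u=\ell(z)/\xi^{m-1}.\tag{3.2}$$

Then $u=O(|\xi|^{1/2})$ in $V_0$, and $|u|\asymp\|z\|/|\xi|^{m-1}$ in the other $V_j$.

We say that $x\in V(\rho)$ takes an *$X$-step* if $\|z\|>|\xi|^{m/2+1/8}$, and an *$N$-step* otherwise. Points of $V_0$ take $N$-steps.

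**LEMMA 3.3.** *Let $x\in V(\rho)\cap V_j$ take an $X$-step. Then $F'(x)$ is invertible and*

$$|\delta|\le C\|z\||\xi|^{-1/4}\le|\xi|^{3/2},\qquad\|z_+\|\le\|z\|.\tag{3.4}$$

*If $\|z\|\ge|\xi|^{m/2-1/8}$, then*

$$z_+=\tau^2\big(v_{j+1}+O(|\xi|^{\alpha_j})\big),\tag{3.5}$$

*and if in addition $j<J$, then $x_+\in V_{j+1}$. In all other cases $x_+\in V_0$. In particular, at most $J$ consecutive steps are $X$-steps.*

*Proof.* Since $|\xi|^{m-1}/\tau=O(|\xi|^{7/8})$, (2.5) gives $g_\xi=\tau(c_j+O(|\xi|^{\alpha_j}))\ne0$. By (2.6), $|\delta|\le C(\|z\|+|\xi|^m/\|z\|)$. With (2.7) this proves (3.4). If $\|z\|<|\xi|^{m/2-1/8}$, it also gives $\|z_+\|=O(|\xi|^{m-1/4})$, so $x_+\in V_0$.

Otherwise $\xi^m=O(\tau^2|\xi|^{1/4})$. Then $\delta=\tau(q(v_j)/c_j+O(|\xi|^{\alpha_j}))$, and (2.7) gives (3.5). For $j<J$ we obtain $x_+\in V_{j+1}$, because $\alpha_{j+1}<\alpha_j$ and $2\gamma_j<\gamma_{j+1}$. For $j=J$ we have $\tau^2<|\xi|^{m-1/4}$, so $x_+\in V_0$. □

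**LEMMA 3.6.** *Let $x\in V(\rho)$ take an $N$-step. Then $g_\xi=\xi^{m-1}\big(m+u+O(|\xi|(1+|u|))\big)$. If $g_\xi\ne0$, the number $s=-\xi_+/\delta$ is defined, and*

$$s=m-1+u+O\big(|\xi|^{1/4}(1+|u|)\big),\qquad\delta=-\frac{\xi}{1+s},\qquad\xi_+=\frac{s}{1+s}\,\xi.\tag{3.7}$$

*If also $|\xi|\le M|\xi_+|$ and $|\xi_+|\le2\rho$, with $\rho$ small in terms of $M$, then $x_+\in V_1$ and*

$$z_+=\delta^2\big(v_1+O(|\xi_+|^{1/4})\big),\qquad\delta^2=\xi_+^2/s^2.\tag{3.8}$$

*Proof.* The formula for $g_\xi$ is (2.5). The right side of (2.6) is $-\xi^m(1+O(|\xi|^{1/4}))$, and $1+s=-\xi/\delta$. This proves (3.7). It also shows that

$$\|z\|/|\delta|\le C\|z\|(|\xi|^{m-1}+\|z\|)/|\xi|^m=O(|\xi|^{1/4}).$$

Since $|\delta|\le(1+M)|\xi_+|$, (2.7) gives (3.8). Then $x_+\in V_1$, because $\alpha_1<1/4$ and $\gamma_1>0$. □

Call a step *ordinary* if it is an $X$-step, or an $N$-step with $u\ge-\frac12$ or $|u|\ge4m$. For an ordinary $N$-step, Lemma 3.6 shows that $F'(x)$ is invertible, that (3.8) holds, and that

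$$3\le|1+s|\asymp1+|u|,\qquad|\delta|\asymp|\xi|/(1+|u|).\tag{3.9}$$

We now pass to exponents, as is usual when one monomial dominates a rational map. Define

$$\begin{gathered}L=\log\frac1{|\xi|},\qquad t(x)=\min\Big(\frac{\log\|z\|}{\log|\xi|},\,m-\tfrac12\Big),\\ H(t)=\max\big(2,\ \min(2t,\ 2(m-t),\ m-\tfrac12)\big),\end{gathered}\tag{3.10}$$

with $t(x)=m-\frac12$ when $z=0$. The function $t$ is continuous on $V(\rho)$. The map $H$ is a truncated tent map with Lipschitz constant $2$.

**LEMMA 3.11.** *For an ordinary step, $t(x_+)=H(t(x))+O(1/L)$. Hence, if $x_0,\dots,x_{n-1}$ take ordinary steps and have $L\ge\lambda$, then*

$$|t(x_n)-H^n(t(x_0))|\le C2^n/\lambda.\tag{3.12}$$

*Proof.* We have $L_+=L+O(1)$. Write $t=t(x)$, so that $t\ge\frac{15}8-O(1/L)$.

If $t\le\frac m2-\frac18$, then $\|z_+\|\asymp|\xi|^{2t}$ by (3.5). If $|t-\frac m2|<\frac18$, then $x_+\in V_0$ and $t(x_+)=H(t)=m-\frac12$. If $t\ge\frac m2+\frac18$, then $\|z_+\|\asymp|\xi|^{2\max(1,m-t)}$ by (3.8) and (3.9).

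Each case gives the first assertion, and (3.12) follows by induction. □

By (3.4) and (3.9), an ordinary step reduces the error by a fixed factor only when $t\ge m-1-O(1/L)$. The next exponent is then close to $2$. We must therefore follow the orbit of $2$ under the tent map. Put

$$t_n=\operatorname{dist}(2^n,2m\mathbb Z),\qquad\text{so that}\quad t_1=2,\quad t_{n+1}=2\min(t_n,m-t_n).\tag{3.13}$$

The $t_n$ are even integers. Let $r$ be the first $n$ with $t_n\ge m-1$. Equivalently, $r$ is the least $n\geq1$ with $2^n\equiv0$ or $\pm1\pmod m$. There are four possibilities.

- *Type $0$:* $m=2^r$ and $t_r=m$.
- *Type $-$:* $m$ is odd, $2^r\equiv-1\pmod m$ and $t_r=m-1$.
- *Type $+$:* $m$ is odd, $2^r\equiv1\pmod m$ and $t_r=m-1$. Here $-1$ is not a power of $2$ modulo $m$.
- *Type $\infty$:* $m$ is even and not a power of $2$. Here $r=\infty$ and $2\le t_n\le m-2$ for all $n$.

When $0<t_n<m$, define $\varepsilon_n=\pm1$ by $2^n\equiv\varepsilon_nt_n\pmod{2m}$. Then $\varepsilon_1=1$. Also $\varepsilon_{n+1}=\varepsilon_n$ if $t_n<m/2$, and $\varepsilon_{n+1}=-\varepsilon_n$ if $t_n>m/2$. If $t_n=m-1$, then $2^n\equiv-\varepsilon_n\pmod m$, so in type $+$ we have $\varepsilon_n=-1$.

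In types $+$ and $\infty$ it follows that, for $0\le\sigma\le\frac14$, the point $t_n+\varepsilon_n\sigma$ is at most $m-1$ and is at least $\frac14$ away from $m/2$. In these two types, therefore,

$$H(t_n+\varepsilon_n\sigma)=t_{n+1}+2\varepsilon_{n+1}\sigma,\qquad0\le\sigma\le\tfrac14,\quad n\ge1.\tag{3.14}$$

## 4. Convergence

Let $V^+(\rho)$ be the part of $V(\rho)$ where $\xi^{m-1}>0$. For odd $m$ this is all of $V(\rho)$.

**THEOREM 4.1.** *Assume the root is definite and $\rho$ is small. For $x_0\in V^+(\rho/2)$ all Newton iterates exist, remain in $V^+(\rho)$, and take ordinary steps. If step $i$ is an $N$-step, then $s_i\ge2$ and*

$$|\xi_k|\le|\xi_i|-\tfrac12|\delta_i|\quad\text{for all }k>i.\tag{4.2}$$

*The iterates converge to $x^*$ and satisfy (1.3).*

*Proof.* In $V^+(\rho)$, definiteness gives $u\ge-C|\xi|^{1/2}$. Every step is therefore ordinary and preserves the sign of $\xi$. An $N$-step has $s_i\ge2$, $|\xi_{i+1}|=|\xi_i|-|\delta_i|$ and $\|z_{i+1}\|\le C\delta_i^2$. At most $J$ $X$-steps follow it. By (3.4), together they move $\xi$ by at most $C\delta_i^2|\xi_i|^{-1/4}\le\frac12|\delta_i|$. Any initial $X$-steps move $\xi$ by $O(|\xi_0|^{3/2})$. Invariance and (4.2) now follow by induction from Lemmas 3.3 and 3.6.

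Suppose an $N$-step has $|\delta_i|<|\xi_i|^{m/3}$. Then $\|z_{i+1}\|\le C|\xi_{i+1}|^{2m/3}$, so step $i+1$ is an $N$-step with $1+|u|\le C|\xi_{i+1}|^{1-m/3}$. By (3.9), $|\delta_{i+1}|\ge c|\xi_i|^{m/3}$.

Hence, if $b_k$ is the value of $|\xi|$ at the $2k$th $N$-step, then $b_{k+1}\le b_k-cb_k^{m/3}$. So $b_k^{1-m/3}$ increases by at least a positive constant with each $k$. Any $J+1$ consecutive steps include an $N$-step, and (1.3) follows. □

The region $V(\rho)$ is thin, but it is reached from a large set. As in [2], write

$$W(\rho,\theta,2)=\{x:0<\|x\|\le\rho,\ \|y\|\le\theta\xi^2\}.$$

The use of the first step to obtain a set of density one follows Griewank [5].

**LEMMA 4.3.** *Assume the root is nondegenerate, and definite if $m$ is odd. Given $\rho$, there is an open set $\Omega$ with the following properties.*

(a) *$\Omega$ contains some $W(\rho',\theta,2)$, and a truncated open cone about each direction in an open dense set. In finite dimensions it has density one at $x^*$.*

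(b) *From $\Omega$ the iterates are defined until, after at most $J+1$ steps, they reach a point of $V(\rho/2)$. In type $0$ this point is in $V_0$. Otherwise it is in $V_1$ and has $\|z\|\asymp|\xi|^{t_{J+1}}$, uniformly on each of the sets in* (a).

*Let $\Omega^+$ be the open subset for which the point reached is in $V^+(\rho/2)$. For odd $m$, $\Omega^+=\Omega$. For even $m$, $\Omega^+$ contains the half $\xi>0$ of $W(\rho',\theta,2)$, and in finite dimensions it has lower density at least $\frac12$ at $x^*$.*

*Proof.* Fix $\bar v\in X$ with $\ell(R^j\bar v)\ne0$ for $0\le j<J$. If $m=2^J+1$, assume also that $\ell(R^{J-1}\bar v)\notin\{-m,1-m\}$. Consider a point, labeled $x_1$, with $\xi_1\neq0$ small and $z_1=\xi_1^2v$, where $v$ is near $\bar v$. For $n<J$ we have $2^{n+1}<m$. So Lemma 2.4 gives, by induction,

$$\xi_n=\xi_1(1+O(|\xi_1|)),\qquad z_n=\xi_1^{2^n}\big(R^{n-1}v+O(|\xi_1|)\big),\qquad1\le n\le J.$$

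At $x_J$ we have $|g_\xi|\asymp|\xi_1|^{2^J}$.

If $m=2^{J+1}$, then $\delta_J=O(|\xi_1|^{m/2})$ and $z_{J+1}=O(|\xi_1|^m)$, so $x_{J+1}\in V_0$.

Otherwise the right side of (2.6) is $-\xi_1^m(1+O(|\xi_1|))$. Thus $|\delta_J|\asymp|\xi_1|^{m-2^J}$ and $\|z_J\|=O(|\xi_1\delta_J|)$. Also $|\xi_{J+1}|\asymp|\xi_1|$; when $m=2^J+1$ this uses the exclusion of $1-m$. By (2.7), $z_{J+1}=\delta_J^2(v_1+O(|\xi_1|))$. Since $t_{J+1}=2(m-2^J)$, the point $x_{J+1}$ is as described in (b). For even $m$, in both cases, $\xi_{J+1}$ has the sign of $\xi_1$.

If $\|y\|<2\theta\xi^2$, then $z=\xi^2(v_1+O(\theta+|\xi|))$. So the argument applies on an open set containing $W(\rho',\theta,2)$, with $\bar v=v_1$.

Next take a direction $(a,w)$ with $\ell(w)\ne0$ and $a'=a+q(w)/\ell(w)\ne0$. From $x_0=\lambda(a,w)$, with $\lambda>0$ small, Lemma 2.4 gives

$$\xi_1=\lambda(a'+O(\lambda)),\qquad z_1=\lambda^2(R(w)+O(\lambda)),$$

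locally uniformly in $(a,w)$. The argument thus applies on a truncated cone about $(a,w)$ whenever $\bar v=R(w)/a'^2$ satisfies the conditions above.

After denominators are cleared, all the conditions on $(a,w)$ amount to the nonvanishing of one polynomial. They hold for $w=v_1$ and large $a$. Hence they hold on an open dense set of directions, which has full measure in finite dimensions.

Let $\Omega$ be the union of the open sets constructed. Any compact set of admissible unit directions is covered by finitely many of the cones, so $\Omega$ has density one. Reversing the direction reverses $a'$, which gives the last assertion. □

## 5. The cases of linear convergence

For odd $m$, define pairs $(j_n,a_n)$, $1\le n\le r$, and a number $K$ by $(j_1,a_1)=(1,1)$ and

$$(j_{n+1},a_{n+1})=\begin{cases}(j_n+1,\ a_n^2),&t_n<m/2,\\ \big(1,\ (c_{j_n}a_n)^{-2}\big),&t_n>m/2,\end{cases}\qquad K=c_{j_r}a_r.\tag{5.1}$$

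By induction $2^{j_n}\le t_n<m$, so $j_n\le J$. At a definite root $K>0$. For finite $r$ put $D=2^r$ and

$$\Phi(s)=\begin{cases}m-1&\text{in type }0,\\ m-1+Ks^{-D}&\text{in type }-,\\ m-1+Ks^{D}&\text{in type }+.\end{cases}\tag{5.2}$$

**LEMMA 5.3.** *Assume type $0$, or that $m$ is odd and the root is definite. Fix $S$ and take $\rho$ small in terms of $S$. Let $x_0\in V(\rho)$ take an ordinary $N$-step with $2\le s_0\le S$. Then $\xi_n=\xi_1(1+O(|\xi_1|^{1/2}))$ for $1\le n\le r$, and $x_r$ takes an ordinary $N$-step with*

$$s_r=\Phi(s_0)+O(|\xi_0|^\alpha).\tag{5.4}$$

*Proof.* In type $0$, (3.8) and (3.5) give $\|z_n\|\asymp|\xi_1|^{2^n}$ for $n<r$. These points take $X$-steps. Since $2^{r-1}=m/2$, Lemma 3.3 gives $x_r\in V_0$. Now (3.4) and (3.7) give the result.

For odd $m$ we claim that $x_n\in V_{j_n}$ for $1\le n\le r$, with

$$\tau_n=a_n\,\xi_1^{t_n}\,s_0^{-\varepsilon_n2^n}\big(1+O(|\xi_1|^\alpha)\big).$$

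For $n=1$ this is (3.8). Let $n<r$. If $t_n<m/2$, the induction step is (3.5). If $t_n>m/2$, then $t_n\le m-2$, and $x_n$ takes an $N$-step with $u\ge c/|\xi_1|$. By (3.7),

$$\delta_n=-\frac{\xi_n^m}{c_{j_n}\tau_n}\big(1+O(|\xi_1|^\alpha)\big),$$

and the induction step is (3.8). In both cases $\delta_n=O(|\xi_1|^{3/2})$.

Finally $t_r=m-1$, so $u_r=Ks_0^{-\varepsilon_rD}+O(|\xi_1|^\alpha)$. Since $-\varepsilon_r\equiv2^r\pmod m$, (3.7) gives (5.4). □

In type $+$, put

$$s_*=\frac{D(m-1)}{D-1},\qquad K_*=\frac1{D\,s_*^{D-1}}.\tag{5.5}$$

For $K=K_*$ the convex function $\Phi$ is tangent to the diagonal at $s_*$. For $K>K_*$ we have $\Phi(s)>s$ for all $s>0$.

**THEOREM 5.6.** *The set $\Omega$ may be chosen so that the following hold.*

(a) *Let $m=2^r$ and let the root be nondegenerate. From every $x_0\in\Omega$ the iterates converge to $x^*$. The ratio $e_{i+1}/e_i$ tends to $(m-1)/m$ along one residue class modulo $r$, and to $1$ along the others.*

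(b) *Let the root be definite. Assume either type $-$ and $x_0\in\Omega$, or type $+$, $K\le K_*$ and $x_0\in V_0$ with $|\xi_0|$ small. Then the iterates converge to $x^*$, and*

$$\lim_{i\to\infty}\frac{e_{i+2r}}{e_i}=\frac{\sigma\sigma'}{(1+\sigma)(1+\sigma')}<1\tag{5.7}$$

*for some positive $\sigma,\sigma'$, possibly equal, with $\Phi(\sigma)=\sigma'$ and $\Phi(\sigma')=\sigma$.*

*Proof.* (a) The iterates reach $V_0$, where the step is ordinary and $s=m-1+O(|\xi|^{1/4})$. Apply Lemma 5.3 repeatedly. By (3.7), each cycle of $r$ steps multiplies $\xi$ by $(m-1)/m+O(|\xi|^\alpha)$, and the last $r-1$ steps of the cycle have ratio $1+O(|\xi|^{1/2})$.

(b) Convergence follows from Theorem 4.1. We first show that, after a shift of indices, the numbers $s_{kr}$ are bounded.

In type $-$ we have $t_n=m-1$ whenever $r$ divides $n$. By Lemma 4.3(b) and (3.12), after a bounded number of steps $t=m-1+O(1/L)$. This point takes an $N$-step with $2\le s\le S$, where $S\ge m+K$ is uniform on each of the sets making up $\Omega$. Decrease the radius of each such set so that Lemma 5.3 applies. Since $\Phi(s)\le m-1+K$ for $s\ge2$, the bound $s\le S$ persists at every $r$th step.

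In type $+$, put $\eta_i=|\xi_i|^{\alpha/2}$. Since $s_*>m-1$, a small $x_0\in V_0$ has $s_0\le s_*-\eta_0$. Suppose step $i$ is an $N$-step with $s_i\le s_*-\eta_i$. Then (5.4) and $K\le K_*$ give

$$s_{i+r}\le\Phi(s_*-\eta_i)+O(\eta_i^2)\le s_*-\eta_i+O(\eta_i^2).$$

Also $|\xi_{i+r}/\xi_i|\le s_*/(1+s_*)+o(1)$, so $\eta_{i+r}\le\kappa\eta_i$ for a fixed $\kappa<1$. Hence $s_{i+r}\le s_*-\eta_{i+r}$, and the bound persists.

In both cases $\sigma_k=s_{2kr}$ stays in a compact subset of $(0,\infty)$ and satisfies $\sigma_{k+1}=\Psi(\sigma_k)+o(1)$, where $\Psi=\Phi\circ\Phi$. The function $\Psi$ is increasing and has finitely many fixed points. Suppose $\sigma_k$ does not converge. Choose $p$ strictly between its lower and upper limits, with $\Psi(p)\ne p$. If $\Psi(p)>p$, then for large $k$, $\sigma_k\ge p$ implies $\sigma_{k+1}\ge p$, which is a contradiction. The case $\Psi(p)<p$ is symmetric.

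Thus $s_{2kr}\to\sigma=\Psi(\sigma)$ and $s_{(2k+1)r}\to\Phi(\sigma)$. Now (5.7) follows from (3.7) and Lemma 5.3. □

The idea of describing an irregular singularity by a scalar rational iteration comes from [7]. For $m=3$ one has $r=1$, so the iteration returns at every step. For $m\ge4$ the return takes $r\ge2$ steps, and in type $\infty$ the orbit of $2$ does not return at all.

## 6. The cases of sublinear convergence

**THEOREM 6.1.** *The lower bound (1.4) holds, for some $C$ and all large $i$, in each of the following cases.*

(a) *The root is nondegenerate, $m$ is even and not a power of $2$, and $x_i\to x^*$ is any Newton sequence with $e_i>0$ and $\inf e_{i+1}/e_i>0$.*

(b) *The root is definite, $m$ is of type $+$, $K>K_*$, and $x_0\in\Omega\cup V^+(\rho/2)$.*

*At a definite root of type $\infty$, case* (a) *includes every sequence starting in $\Omega^+\cup V^+(\rho/2)$.*

*Proof.* The last assertion follows from Theorem 4.1 and Lemma 4.3.

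We first reduce to sequences in $V(\rho)$. In case (b) this is immediate. In case (a), Taylor's formula and the ratio hypothesis give

$$\|z_{i+1}\|=O(\|x_{i+1}-x_i\|^2)=O(\|x_{i+1}\|^2).$$

So for large $i$ we have $z_i=O(\xi_i^2)$, $e_i\asymp|\xi_i|$ and $|\xi_i|\le M|\xi_{i+1}|$ for some $M$.

If $|\delta_i|\le\|z_i\||\xi_i|^{-1/4}$ for all large $i$, then $\delta_i=O(|\xi_i|^{7/4})$. In that event $|\xi_i|^{-3/4}$ has bounded increments, and (1.4) follows. Otherwise $\|z_i\|<|\delta_i||\xi_i|^{1/4}$ for arbitrarily large $i$. For such $i$, (2.7) gives (3.8), so $x_{i+1}\in V_1$. By Lemmas 3.3 and 3.6 the sequence then stays in $V(\rho)$.

We may thus assume that all $x_i\in V(\rho)$ and that $L_{i+1}-L_i\le C$. We must show that $L_k=O(k/\log k)$. Fix a large $k$ and put

$$\Lambda=\sqrt k,\qquad\nu=\lfloor\tfrac14\log_2k\rfloor.$$

Let $i_0$ be the last index not exceeding $k$ with $L_{i_0}\le\Lambda$. We consider only the steps with $i_0<i<k$, for which $L_i>\Lambda$. Call such a step *active* if it is an $N$-step with $|u_i|\le\Lambda$. The other steps are ordinary. By (3.4) and (3.9), each of them changes $L$ by $O(1/\Lambda)$, so together they contribute $O(\sqrt k)$.

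We claim that if step $i$ is active, then the active steps among $i,\dots,i+\nu$ have a bounded sum of $\max(L_{n+1}-L_n,0)$. All active steps can be covered by at most $1+k/\nu$ such blocks. The claim therefore gives

$$L_k\le\Lambda+C+O(\sqrt k)+C(1+k/\nu)=O(k/\log k).$$

*Proof of the claim in case* (a). We have $(1+M)^{-1}\le|s_i|\le C\Lambda$. By (3.8), $t(x_{i+1})=2+O(\log\Lambda/\Lambda)$. As long as the subsequent steps are ordinary, (3.12) gives

$$t(x_{i+n})=t_n+O(2^n\log\Lambda/\Lambda)=t_n+o(1),\qquad1\le n\le\nu,$$

uniformly as $k\to\infty$. Since $t_n\le m-2$, the point $x_{i+n}$ has $|u|\ge c|\xi|^{-1/2}>\Lambda$. Its step is thus ordinary and not active. By induction, $i$ is the only active step of the block.

*Proof of the claim in case* (b). All steps are ordinary. Let step $p$ be an $N$-step with $\log s_p\le L_p/(4D)$. By (3.8), (3.12) and (3.14),

$$t(x_{p+n})=t_n+\varepsilon_n2^n\frac{\log s_p}{L_p}+O(1/L_p),\qquad1\le n\le r.$$

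For $n<r$ we have $t_n\le m-2$, so these steps are not active. Since $t_r=m-1$ and $\varepsilon_r=-1$, step $p+r$ is an $N$-step, and (3.9) gives

$$s_{p+r}\asymp s_p^D.\tag{6.2}$$

The constants here do not depend on $s_p$. Choose $S$ so that (6.2) gives $s_{p+r}\ge2s_p$ whenever $s_p\ge S$. For $2\le s_p\le S$ and large $k$, Lemma 5.3 and $K>K_*$ give $s_{p+r}\ge s_p+c$.

Apply this with $p=i,\ i+r,\ i+2r,\dots$. For $jr\le\nu$, (6.2) gives inductively

$$\log s_{i+jr}\le D^j(\log s_i+C)=O(k^{1/4}\log k)=o(\Lambda).$$

So the condition $\log s_p\le L_p/(4D)$ holds throughout the block. The numbers $s_{i+jr}$ exceed $S$ after a bounded number of cycles, and from then on they at least double in each cycle. By (3.7), the sum in the claim is at most $\sum_j1/s_{i+jr}\le C$. □

The ratio hypothesis in (a) cannot be dropped, as Example 1 will show.

## 7. Sharpness of the rates

We use the standard covering argument with nested paths.

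**THEOREM 7.1.** *Assume the root is definite. Arbitrarily near $x^*$ there are points of $V^+(\rho/2)$ from which*

(a) *$e_i\asymp i^{-3/(m-3)}$, for every $m\geq4$;*

*and points from which*

(b) *$\log(1/e_i)\asymp i/\log i$, in type $\infty$, and in type $+$ when $K>K_*$.*

*Proof.* By Theorem 4.1, every iterate is a continuous function of $x_0\in V^+(\rho/2)$.

(a) Put $p(x)=\ell(z)/|\xi|^{2m/3}$, $p_*=c_1^{1/3}$ and $P=[p_*/2,2p_*]$. A point of $V_1\cap V^+(\rho)$ with $p\in P$ takes an $N$-step with $u=p|\xi|^{1-m/3}$. By (3.7) and (3.8), $x_+\in V_1$ and, as $\xi\to0$,

$$|\delta|=\frac{|\xi|^{m/3}}p(1+o(1)),\qquad p(x_+)=\frac{c_1}{p^2}(1+o(1)).$$

The map $p\mapsto c_1/p^2$ sends the endpoints of $P$ to $4p_*$ and $p_*/4$. So if $p$ has range $P$ on a path in $V_1\cap V^+(\rho)$, then the Newton image of the path has a subpath with the same property.

Start with a segment on which $\xi>0$ is fixed, $z=\tau v_1$, and $p$ has range $P$. We obtain nested compact parameter intervals. A common point has $p(x_i)\in P$ for all $i$. Then $|\xi_i|-|\xi_{i+1}|\asymp|\xi_i|^{m/3}$, which gives (a).

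(b) Let $T_n=\{t_n+\varepsilon_n\sigma:0\le\sigma\le\frac14\}$. There are finitely many distinct intervals $T_n$, and $H(T_n)\supset T_{n+1}$ by (3.14).

Some image $H^k(T_n)$ contains a point greater than $m-1$. For otherwise every image would lie in $[\frac74,m-1]$ and on one side of $m/2$, and $H$ would double its length, which is impossible. On the other hand $H^k(T_n)$ contains $T_{n+k}$, and hence a point not exceeding $m-\frac54$. So there are $k_0$ and $\eta\in(0,\frac18]$ such that, for every $n$,

$$H^k(T_n)\supset[m-1-2\eta,\ m-1+2\eta]\quad\text{for some }k\le k_0.\tag{7.2}$$

We consider only paths that are iterated images of paths in $V^+(\rho/2)$. Call one a *$\lambda$-path* if $L\ge\lambda$ on it and $t$ takes on it every value in $[m-1-\eta,m-1]$. The segment with $\xi=e^{-\lambda}$ and $z=\tau v_1$, $0\le\tau\le\xi^2$, is a $\lambda$-path for large $\lambda$.

Let $B$ be a large constant and let $\lambda$ be large in terms of $B$. Given a $\lambda$-path, choose $n$ so that $\sigma=2^{-n-2}$ lies in $[B/\lambda,2B/\lambda)$. Pass to a subpath on which the range of $t$ is exactly $[m-1-\sigma,m-1]$. The map $H$ sends this interval onto $[2,2+2\sigma]$. By (3.14), $H^n$ sends it onto $T_n$.

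Take $k$ from (7.2) and apply $n+k$ Newton steps to the subpath. The first is an $N$-step, so $L\ge\lambda$ throughout by (4.2). The error in (3.12) is at most $C2^{n+k_0}/\lambda\le C'/B$, which is less than $\eta$ for $B$ large. Hence $t$ takes every value in $[m-1-\eta,m-1]$ on the image.

At points of the subpath with $L\le2\lambda$ we have $1+|u|\le Ce^{\sigma L}\le Ce^{4B}$. By (3.9) and (4.2), all their later iterates have $L\ge\lambda+c$, where $c\in(0,1)$ does not depend on $\lambda$. The later iterates of the other points have $L\ge2\lambda$. The image is therefore a $(\lambda+c)$-path, reached in at most $\log_2\lambda+C$ steps.

Repeat this construction and take a common point of the nested parameter intervals. For each large $j$, its orbit has $L_i\ge cj$ for all $i\ge Cj\log j$. Thus $L_i\ge c'i/\log i$. Theorem 6.1 gives the opposite inequality. □

We have not determined which rate between (1.3) and (1.4) is typical in the sense of Lebesgue measure. When $m$ is not a power of $2$, we also leave open whether the iterates converge from an open set at roots that are not definite. There $u$ can be negative, and the iterates can come close to the set on which $F'$ is singular.

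## 8. Examples

Both examples are polynomial maps of $\mathbb R^2$ with $x^*=0$. The rates quoted follow from the theorems and refer to exact arithmetic.

*Example 1* (Theorems 5.6 and 6.1). Let

$$F(\xi,y)=\begin{pmatrix}\xi^m+\xi(y+\xi^2+y^2)\\ y+\xi^2+y^2\end{pmatrix}.\tag{8.1}$$

Here $g=\xi^m+\xi z$, $\ell(v)=v$, $q=0$ and $R(v)=v^2$. All $c_j$ equal $1$, so the root is definite. For odd $m$ we have $K=1$, which exceeds $K_*$ in type $+$. In type $-$, $\Phi$ is a contraction of $[2,\infty)$, so $s_{kr}$ tends to its fixed point. Table 1 gives the behavior from $\Omega^+$.

TABLE 1.

| $m$ | $t_1,t_2,\dots$ | type | behavior |
|---|---|---|---|
| 4 | 2, 4 | $0$ | $e_{i+2}/e_i\to3/4$ |
| 5 | 2, 4 | $-$ | $\lim e_{i+2}/e_i\approx0.80016$ |
| 6 | 2, 4, 4, … | $\infty$ | sublinear |
| 7 | 2, 4, 6 | $+$ | sublinear |
| 8 | 2, 4, 8 | $0$ | $e_{i+3}/e_i\to7/8$ |
| 9 | 2, 4, 8 | $-$ | $\lim e_{i+3}/e_i\approx8/9$ |
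| 10 | 2, 4, 8, 4, 8, … | $\infty$ | sublinear |
| 11 | 2, 4, 8, 6, 10 | $-$ | $\lim e_{i+5}/e_i\approx10/11$ |
| 12 | 2, 4, 8, 8, … | $\infty$ | sublinear |

Suppose $m$ has a prime factor $p\equiv7\pmod8$. Then $2$ is a square modulo $p$ and $-1$ is not, so $m$ is of type $+$ or $\infty$. The reciprocals of these primes have a divergent sum, so such $m$ have density one. For each of them (8.1) exhibits sublinear convergence from an open set. So does every problem of the same multiplicity whose triple $(\ell,q,Q)$ is close to that of (8.1).

The line $\xi=0$ is invariant for (8.1). On it the iteration is Newton's method for $y+y^2=0$, which converges quadratically for small $y\ne0$. This is why Theorem 6.1(a) needs a hypothesis on the ratios.

*Example 2* (Theorem 6.1(b)). The polynomial

$$P(\xi,y)=\tfrac12(y+\xi^2)^2+\tfrac13(y+\xi^2)^3+\tfrac18\xi^8\tag{8.2}$$

has a strict local minimum at the origin. Its gradient is $F=(\xi^7+2\xi G,\ G)$, where $G=(y+\xi^2)+(y+\xi^2)^2$. Thus $m=7$, $\ell(v)=2v$, $q=0$, $Q=\xi^2+y^2$, and all $c_j=2$. By (5.1) and (5.5),

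$$K=\frac{c_1}{c_2^2}=\frac12,\qquad K_*=\frac18\Big(\frac7{48}\Big)^7<2\cdot10^{-7}.$$

Newton's method for minimizing $P$ therefore converges from an open set of density one at the minimizer, and from no point of that set does it converge linearly.
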